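# One Turn-Based Graph for All ω-Regular Objectives: Removing Concurrency for Almost-Sure and Limit-Sure Winning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent games model synchronous interaction, but most synthesis techniques, including permissive strategy templates, were designed for turn-based games. In incremental synthesis the game graph is fixed while objectives keep arriving, so a useful turn-based model must not depend on the objective. We show that such a model always exists. By adding hidden states and a winning sink, every finite concurrent stochastic game graph can be turned into a single perfect-information turn-based stochastic graph with the same almost-sure winning states for all ω-regular objectives. A variant captures limit-sure winning. With at most $m$ actions per player and state, the construction uses $m^{O(\log m)}$ states per original state. It uses $m^{O(\min\{d,\log m\})}$ if only objectives with $d$ priorities must be preserved, and is thus polynomial for arbitrary conjunctions of safety, Büchi and co-Büchi objectives. We prove an unconditional lower bound of $m^{\Omega(\min\{d,\log m\})}$ for all turn-based models that keep one copy of each original state and finish each simulated round with probability one.

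## 1 Introduction

Two-player games on finite graphs describe how a reactive system interacts with its environment. In *turn-based* games one player moves at a time. In *concurrent* games both choose simultaneously, which is the more faithful model of robots sharing a workspace or of a controller facing disturbances.

Anand et al. [1] point out that cyber-physical system design nevertheless relies almost entirely on turn-based models. They therefore redevelop permissive strategy templates [2, 19] for concurrent safety, Büchi and co-Büchi games. A main application is incremental synthesis, where the graph is modeled once and objectives are added later. This setting raises a basic question. *Can a synchronous interaction be modeled by a turn-based graph before the objectives are known?*

There are good reasons to expect a negative answer. Almost-sure winning in concurrent parity games can require infinite memory and probabilities that tend to zero, and it differs from limit-sure winning [8, 12]. None of this happens in finite turn-based games.

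Earlier reductions do not answer the question. Jurdziński, Kupferman and Henzinger [16] reduce almost-sure concurrent Büchi and co-Büchi games to turn-based games, but their reductions are built for the given objective. Bordais, Bouyer and Le Roux [6] study the objective-independent translation in which one player simply moves first. They show that it is faithful when all local interactions are determined, which excludes even matching pennies. Chatterjee et al. [9] remove concurrency by hiding the first move, which gives up perfect information. They also note that exact values cannot be preserved under perfect information, because concurrent games with rational data can have irrational values. Algorithms for a single given game, such as the recent polynomial-time value approximation [3], likewise take the objective as input.

**Contribution.** We answer the question positively and determine the cost, up to the constant in the exponent. Let $m$ bound the number of actions of a player at a state.

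(i) *Existence.* Every finite concurrent stochastic graph has one turn-based stochastic model that preserves almost-sure winning for all ω-regular objectives, and one that captures limit-sure winning. The blow-up is $m^{O(\log m)}$. For objectives with $d$ priorities it is $m^{O(\min\{d,\log m\})}$ (Theorem 1).

(ii) *Optimality.* A blow-up of $m^{\Omega(\min\{d,\log m\})}$ is necessary for models that keep one copy of each state and finish each round almost surely. This holds already for a deterministic graph with one concurrent state, and needs no complexity assumption (Theorem 2).

(iii) *Composition.* Templates composed on the turn-based model certify winning in the concurrent game. For conjunctions of any number of the objectives considered in [1], one polynomial-size model is exact (Corollary 1).

To the best of our knowledge, no objective-independent translation of general concurrent graphs into perfect-information turn-based graphs was known, of any size.

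Several ingredients come from earlier work. The analysis through local games follows the spirit of the fixed-point characterizations in [8, 12]. We prove the form we need from scratch. Our protocol adapts the counting idea of Calude et al. [7], Lehtinen's registers [17], and their connection to Strahler numbers [11]. The new difficulty is that the protocol cannot see any priorities. The lower bound reduces to a circuit bound that is a special case of known lifting theorems [15, 18], for which we include a short proof by Razborov's method [20]. It does not use the quasi-polynomial lower bound for separating automata [10], which concerns a different model.

## 2 Preliminaries

**Notation.** We write $\mathcal D(X)$ for the distributions on a finite set $X$, and $[n]=\{1,\dots,n\}$. Logarithms are binary. Player 1 (she) *likes* the even numbers and Player 2 (he) *likes* the odd numbers. A set of edges is *strongly connected* if it is nonempty and forms a strongly connected graph on its endpoints.

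**Game Graphs.** A *concurrent game graph* $G=(V,\Gamma_1,\Gamma_2,\delta)$ has a finite state set $V$, nonempty finite action sets $\Gamma_i(v)$, and transitions $\delta(v,a,b)\in\mathcal D(V)$. Throughout, $m\ge2$ bounds all $|\Gamma_i(v)|$. The deterministic graphs of [1] are a special case. In a *turn-based graph* $T$, each state is either owned by a player, who picks a successor, or is random. We write $|T|$ for its number of states.

**Strategies and Winning.** Strategies are randomized and may depend on the whole history of states. Player 1 wins $\Phi\subseteq V^\omega$ *almost surely* from $v$ if one of her strategies satisfies $\Phi$ with probability 1 against every opponent. The *value* of $v$ is the supremum of the probabilities that she can guarantee. She wins *limit-surely* if the value is 1. The two winning regions are $W^{\rm as}$ and $W^{\lim}$.

**Winning Conditions.** A parity condition asks that the largest priority seen infinitely often be even. An objective has *index $d$* if it is accepted by a deterministic parity automaton with priorities in $\{0,\dots,d-1\}$. By index $\infty$ we mean any ω-regular objective.

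**Standard Facts.** In a finite turn-based parity game without random states, every position is won by one player, and each player has one memoryless strategy that wins on that player's whole winning region [13]. A player who cannot move loses.

We also use Lévy's extension of the Borel–Cantelli lemmas [21, §12.15]. For events $E_t$ adapted to a filtration $(\mathcal F_t)$, almost surely infinitely many $E_t$ occur if and only if $\sum_t\Pr(E_t\mid\mathcal F_{t-1})=\infty$.

## 3 Overview and Problem Statement

A turn-based graph $T$ *extends* $V$ if it satisfies two conditions.

- Its states are the elements of $V$, two sinks $\top$ and $\bot$, and finitely many *hidden* states.
- It is *stopping*: from every state and under all strategies, the play almost surely enters $V\cup\{\top,\bot\}$ after one or more steps.

A play of $T$ satisfies $\Phi\subseteq V^\omega$ if it reaches $\top$, or if its subsequence of $V$-states is infinite and belongs to $\Phi$.

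**Definition 1.** Let $d\in\{1,2,\dots\}\cup\{\infty\}$ and let $T$ extend $V$. Then $T$ is a *$d$-sequentialization* of $G$ if, for every objective $\Phi$ of index $d$ and every $v\in V$,

$$\text{Player 1 wins }\Phi\text{ almost surely from }v\text{ in }G\iff\text{she does so in }T.$$

It is a *limit $d$-sequentialization* if this holds with limit-sure winning in $G$ on the left and almost-sure winning in $T$ on the right.

**Theorem 1.** *For every concurrent game graph $G$ and every $d$, one can construct a $d$-sequentialization $T$ and a limit $d$-sequentialization $T^\circ$, each with*

$$|V|\cdot m^{O(\min\{d,\log m\})}$$

*states. Their hidden parts are acyclic, and $T^\circ$ does not use the sinks. Moreover, for ω-regular objectives of any index, almost-sure winning in $T$ (resp. $T^\circ$) implies almost-sure (resp. limit-sure) winning in $G$.*

Let $G_m$ be the deterministic graph with states $\{s\}\cup([m]\times[m])$ in which the actions $a,b$ lead from $s$ to $(a,b)$, and every other state leads back to $s$.

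**Theorem 2.** *There is a constant $\gamma>0$ such that, for all $m\ge2$ and all $d$, every $d$-sequentialization and every limit $d$-sequentialization of $G_m$ has at least $m^{\gamma\min\{d,\log m\}}$ states.*

We make no lower-bound claim for models that duplicate the states of $V$ or are not stopping.

**A Synchronous Interaction.** The following is a repeated form of the hide-or-run game (see [12]). A robot chooses a row and its environment chooses a column. All outcomes lead back to the same choice.

| | idle | sweep |
|---|---|---|
| **wait** | stall | serve |
| **cross** | serve | crash |

Let $\Phi_1$ ask for infinitely many services and finitely many crashes. Let $\Phi_2$ ask for infinitely many services and no crash. The robot wins $\Phi_1$ almost surely by crossing with probability $2^{-j-1}$ after $j$ services. It cannot win $\Phi_2$ almost surely. Neither order of moves models this correctly: the robot loses $\Phi_1$ if it moves first, and it wins $\Phi_2$ if it moves second.

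**Replacing a Round by a Protocol.** In our model the players first walk through the matrix, changing the row and the column in turn. Player 1 makes claims of the form "entry $x$ compensates for entry $y$". Player 2 may challenge a claim, and the next state is then drawn from $x$ or $y$ by a fair coin. The objective, whatever it turns out to be, decides who was right.

In the example, the robot only has to claim that a service is acceptable and compensates for a stall. When it proposes to cross, Player 2 may also demand a coin flip between a crash and $\top$. This is harmless for $\Phi_1$ and fatal for $\Phi_2$, as it should be.

Section 4 develops the construction, Section 5 shows that its size is optimal, and Section 6 returns to templates. The proofs for Sections 3–5 are in Appendix A.

## 4 Computing Sequentializations

### 4.1 Rounds and Local Games

**Formalization.** A *round* over $V$ is one of two objects.

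- A *matrix* has rows $A$ for Player 1, columns $B$ for Player 2, and a distribution $\delta(x)\in\mathcal D(V)$ for each *entry* $x\in A\times B$.
- A *protocol* is a finite rooted acyclic graph whose inner nodes are owned by the players and whose leaves carry distributions on $V$.

An *arena* assigns a round $R_v$ to each $v\in V$. An arena of matrices is a concurrent graph. An arena of protocols is a turn-based graph, with $v$ as the root of $R_v$.

For $Z\subseteq V$, the *restriction* $R|Z$ obliges Player 1 to stay in $Z$. In a matrix we delete each row that has an entry whose support leaves $Z$. In a protocol we delete each node from which Player 2 can force a leaf whose support leaves $Z$.

Given a *labeling* $\ell:V\to\mathbb N$, the *level* $p(x)$ of an entry or leaf $x$ is the largest label in its support.

**Definition 2.** Player $i$ *controls* $(R,\ell)$ if there is a rule for playing $R$, depending only on the labels that $R$ produced earlier, with the following guarantee. Suppose $R$ is played repeatedly against any opponent, possibly with other moves in between. Then almost surely $R$ is played finitely often, or Player $i$ likes the largest label that $R$ produces infinitely often.

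Player 1 does not control a restriction that has lost all its rows or its root.

**The Reply Game.** For a labeled matrix, the *reply game* is played on the rows and columns. From column $b$, Player 1 moves to a row $a$ with $p(a,b)$ even. From row $a$, Player 2 moves to a column $b$ with $p(a,b)$ odd. Player 1 wins an infinite play if the **least** level used infinitely often is **odd**. Thus she wins when her weakest recurring entry outweighs some recurring entry of the opponent.

**Lemma 1.** *Exactly one player controls $(R,\ell)$.*

*(a) For a protocol, this is Player 1 iff she can force a leaf of even level.*

*(b) For a matrix, this is Player 1 iff she wins the reply game from every column.*

*(c) Suppose Player 1 controls $(R,\ell)$ and the largest label is odd. For every $\varepsilon>0$, her rule can be chosen so that the probability that $R$ ever produces this label is at most $\varepsilon$.*

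### 4.2 Certificates

Control of single rounds determines the winning regions. Fix an arena with a parity objective given by priorities $c:V\to\{0,\dots,d-1\}$.

**Definition 3.** Let $W\subseteq V$. A family of labelings $(\ell_v)_{v\in W}$ gives the edge $(v,w)$ the label $\ell_v(w)$. The family is *consistent* if every strongly connected $E\subseteq W\times W$ has the following property: if the largest outgoing label in $E$ is even at each state of $E$, then the largest priority in $E$ is even.

A consistent family is

- an *almost-sure certificate on $W$* if Player 1 controls every $(R_v|W,\ell_v)$;
- a *limit certificate on $W$* if she controls every $(R_v,\ell_v)$, and each $\ell_v$ gives all states outside $W$ one odd label that exceeds its labels on $W$.

**Lemma 2.** *(a) If there is an almost-sure (resp. limit) certificate on $W$, then $W\subseteq W^{\rm as}$ (resp. $W\subseteq W^{\lim}$).*

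*(b) There are an almost-sure certificate on $W^{\rm as}$ and a limit certificate on $W^{\lim}$, both with labels at most $d+2$.*

It therefore suffices to replace each matrix by one protocol that is controlled by the same player under every labeling and restriction.

### 4.3 The Register Protocol

**Formalization.** Let $R$ be a matrix and $k\ge1$. For entries $x,y$, the protocol $P_k(R)$ has the leaves

$$\langle x,y\rangle=\tfrac12\delta(x)+\tfrac12\delta(y),\qquad\langle x,\top\rangle=\tfrac12\delta(x)+\tfrac12\top .$$

It uses $k$ registers. Each is unused or holds a triple (*mark*, *objection*, *count*). The mark is an entry, the objection is an entry or empty, and the count lies in $\{0,\dots,m^2\}$. A *configuration* consists of a column and the register contents. Let $H=m^{O(k)}$ be the number of configurations.

Player 2 first picks a column, with all registers unused. A *lap* from column $b$ then has three steps.

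1. Player 1 picks a row $a$. We call $x=(a,b)$ her *reply*. Player 2 may end the protocol at $\langle x,x\rangle$, or at $\langle(a,b'),\top\rangle$ for any column $b'$.
2. Player 2 makes $x$ the objection in any set of used registers that he chooses. He then picks the next column $b'$. We call $y=(a,b')$ his *switch*.
3. Player 1 either passes or does one of the following.
   - She *restarts* a register, setting it to $(y,\text{empty},0)$.
   - She *advances* a register holding $(y_0,x_0,j)$, by naming some $y^*\in\{y_0,y\}$. If $x_0$ is not empty, Player 2 may end the protocol at $\langle x_0,y^*\rangle$. If the protocol goes on, the register becomes $(y,\text{empty},j+1)$.

When a count reaches $m^2$, Player 1 ends the protocol at a leaf $\langle x,x\rangle$ of her choice. If $H$ laps pass without this happening, Player 2 chooses such a leaf instead.

With the lap number stored in the nodes, $P_k(R)$ is acyclic and has $m^{O(k)}$ nodes. Let $P^\circ_k(R)$ be the same protocol without the leaves involving $\top$. Neither protocol refers to a labeling.

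**Soundness and Completeness.** A register that reaches $m^2$ exhibits a cycle of the reply game that is good for Player 1. If she wins the reply game, logarithmically many registers suffice to exhibit one.

**Lemma 3.** *Let $R$ be a matrix over $V$, let $Z\subseteq V$, and let $\ell$ be a labeling of $V$. Give $\top$ an even label larger than all others.*

*(a) If Player 1 controls $(P_k(R)|(Z\cup\{\top\}),\ell)$, then she controls $(R|Z,\ell)$.*

*(b) The converse holds if $k\ge1+\lfloor\log m\rfloor$, and also if $k$ exceeds the number of odd values of $\ell$.*

*The same statements relate $(P^\circ_k(R),\ell)$ and $(R,\ell)$.*

The graphs $T$ and $T^\circ$ of Theorem 1 replace each matrix $R_v$ of $G$ by $P_k(R_v)$ and $P^\circ_k(R_v)$, respectively, where

$$k=\min\{d+2,\ 1+\lfloor\log m\rfloor\}.$$

## 5 Optimality of the Construction

The register protocol interacts with the objective only by comparing two entries at a time. We first show that, up to a polynomial, every sequentialization works this way.

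**From Models to Circuits.** Let $\ell$ label the entries of the matrix of $G_m$. Its *comparison bits* are

$$\mathrm{cmp}_{x,y}(\ell)=1\iff\max\{\ell(x),\ell(y)\}\text{ is even}.$$

A *monotone circuit* uses constants and binary AND and OR gates. It *decides control below $d$* if, for every $\ell$ with values below $d$, it accepts the comparison bits of $\ell$ exactly when Player 1 controls the matrix under $\ell$.

**Lemma 4.** *Let $d\ge2$ and let $T$ be a $d$-sequentialization or a limit $d$-sequentialization of $G_m$. Then a monotone circuit of size $|T|^{O(1)}$ decides control below $d$.*

**A Hard Separation Problem.** Let $F$ be an unsatisfiable 3-CNF with variables $[n]$, and let $M\ge2$. We introduce an input bit $X_{C,\alpha}$ for each clause $C$ and each map $\alpha$ from the variables of $C$ to $[M]$. There are two kinds of inputs.

- A *pointer vector* $\pi:[n]\to[M]$ defines the input with $X_{C,\alpha}=1$ iff $\alpha\subseteq\pi$.
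- A *table* $Y:[n]\times[M]\to\{0,1\}$ defines the input with $X_{C,\alpha}=1$ iff the assignment $t\mapsto Y(t,\alpha(t))$ satisfies $C$.

A circuit *separates $(F,M)$* if it accepts all inputs of the first kind and rejects all inputs of the second kind.

We encode this problem in a reply game. Player 2 keeps a truth assignment. Player 1 supplies pointers for a clause that it falsifies, and Player 2 flips one variable of that clause. The table is hidden in the order of the labels.

**Lemma 5.** *Suppose $2^n\le M$, $M^4\le m$ and $4n+8\le d$. If a monotone circuit of size $S$ decides control below $d$, then a monotone circuit of size at most $S+m^4$ separates $(F,M)$.*

**Lemma 6** (cf. [15, 18]). *There are constants $n_0$ and $\gamma_0>0$ such that every $n\ge n_0$ admits an unsatisfiable 3-CNF $F$ with $n$ variables and the following property. For all $M\ge2^{8n}$, every monotone circuit separating $(F,M)$ has size at least $M^{\gamma_0n}$.*

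Theorem 2 follows by taking $n$ proportional to $\min\{d,\log m\}$.

## 6 Composition of Strategy Templates

As in [1], a *template* is a set of Player 1 strategies. It is winning from $v$ if all its members win almost surely from $v$. Templates are composed by intersection.

**Corollary 1.** *Let $T$ be the $d$-sequentialization of $G$ from Theorem 1, let $v\in V$, and let $\Phi_1,\dots,\Phi_r$ be ω-regular.*

*(a) Suppose each $\Lambda_i$ is a template on $T$ that is winning for $\Phi_i$ from $v$, and $\bigcap_i\Lambda_i\neq\emptyset$. Then Player 1 wins $\bigcap_i\Phi_i$ almost surely from $v$ in $G$.*

*(b) Suppose $d=\infty$, or $d=4$ and every $\Phi_i$ is a safety, Büchi or co-Büchi objective. Then such templates exist whenever she wins $\bigcap_i\Phi_i$ almost surely from $v$ in $G$. In the second case $|T|\le|V|\cdot m^{O(1)}$, independently of $r$.*

*Proof.* A strategy in all the $\Lambda_i$ wins the conjunction in $T$, so (a) follows from the last sentence of Theorem 1.

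In the second case of (b), the conjunction has index 4. An automaton waits for the Büchi sets in cyclic order. It outputs 3 when it reads a state forbidden by a co-Büchi objective, and forever after a safety violation. Otherwise it outputs 2 when it completes a cycle and 1 when it does not. So in both cases the conjunction is won in $T$, and we can let $\Lambda_i$ consist of all strategies that win $\Phi_i$ from $v$. ∎

The corollary shows that nothing is lost in passing to $T$. It does not make any particular procedure for computing templates complete. A controller for $G$ is obtained from Lemmas 1 and 2, and in general it uses unbounded counters.

## A Formal Proofs of the Results

### A.1 Proof of Lemma 1

The players cannot both control $(R,\ell)$, since they could use their rules against each other.

**Protocols.** By backward induction, one player can force a leaf whose level that player likes. Let that player do so every time. Almost surely, a leaf reached infinitely often produces its level infinitely often. So the largest recurring label is the largest level of a recurring leaf, which proves (a). In the situation of (c), a leaf of even level never produces the largest label.

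**Matrices.** Suppose Player 2 wins the reply game from a column $b$, and let $a$ be any row. If $p(a,b)$ is odd, he can move from $a$ to $b$. If it is even, Player 1 can move from $b$ to $a$. In both cases he wins from $a$.

Hence either Player 1 wins from every column or Player 2 wins from every row. These cases are exchanged by swapping the players and adding 1 to all labels. It thus suffices to construct a rule for Player 1 in the first case.

Let $f:B\to A$ be her memoryless winning strategy, and put $e(b)=p(f(b),b)$, which is even. Let $D$ be the largest label, $\eta$ the least positive probability in the matrix, and $N\ge0$ a parameter. Let $N_j$ be the number of times $R$ has produced $j$ so far. Define

$$\theta_{D+1}=1,\qquad\theta_j=\begin{cases}m\,\theta_{j+1}&j\text{ odd},\\ m\,\theta_{j+1}+N+N_j&j\text{ even}.\end{cases}$$

We claim that there are reals $(u_a)_{a\in f(B)}$ with

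$$u_{f(b)}-u_a\le\theta_{p(a,b)}-\theta_{e(b)}\qquad\text{whenever }a\in f(B)\text{ and }p(a,b)\text{ is odd}.\tag{1}$$

Such a system of difference constraints is solvable if the right-hand sides have a nonnegative sum along every simple cycle of constraints. Such a cycle has at most $m$ constraints and gives a closed walk of the reply game consistent with $f$. Its least level $j$ is therefore odd, and the sum is at least $\theta_j-m\theta_{j+1}=0$. This proves the claim.

The rule fixes a solution for each value of the counters, and plays $a\in f(B)$ with probability $\xi(a)$ proportional to $2^{-u_a}$.

Let $q_t(j)$ be the conditional probability, given the past, that the $t$-th run of $R$ produces $j$. Put $q_t(j)=0$ if there is no such run. Let $L$ be odd, and suppose first that Player 2 plays a fixed column $b$. Label $L$ can arise in two ways.

- From an entry $(a,b)$ of level $L$. By (1), $\xi(a)\le2^{\theta_L-\theta_{e(b)}}\xi(f(b))$, and $\xi(f(b))\le q_t(e(b))/\eta$.
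- From an entry of level $j>L$. The entries of level $j$ have total probability at most $q_t(j)/\eta$.

For even $e<L$ we have $\theta_e\ge\theta_L+N+N_e$. Hence

$$q_t(L)\le\frac m\eta\Big(\sum_{e<L,\ e\text{ even}}2^{-N-N_e}\,q_t(e)\;+\;2^{\theta_L+1}\sum_{j>L}q_t(j)\Big),\tag{2}$$

where $N_e$ and $\theta_L$ have their values at the start of run $t$. By linearity, (2) also holds when Player 2 randomizes.

The counter $N_e$ grows whenever $e$ is produced. Therefore

$$\mathbb E\sum_t2^{-N_e}q_t(e)=\mathbb E\sum_t2^{-N_e}\,\mathbf 1[\text{run }t\text{ produces }e]\le2,$$

and the first part of (2) is almost surely summable over $t$.

Consider the event that all labels above $L$ occur finitely often. On this event $\theta_L$ is bounded, because it depends only on counters of labels above $L$. By Lévy's lemma, $\sum_tq_t(j)<\infty$ for each $j>L$. So $\sum_tq_t(L)<\infty$, and by Lévy's lemma again $L$ occurs finitely often. Thus the largest recurring label is almost surely not odd, which proves (b).

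If $L=D$, the second part of (2) vanishes. The expected number of occurrences of $D$ is then at most $2^{1-N}mD/\eta$. Taking $N$ large proves (c). ∎

### A.2 Proof of Lemma 2

**Part (a).** At each $v\in W$, Player 1 follows her rule for $\ell_v$. With an almost-sure certificate the play never leaves $W$. With a limit certificate it leaves $W$ with probability at most $|V|\varepsilon$, by Lemma 1(c).

On a play that stays in $W$, the edges taken infinitely often form a strongly connected set. Almost surely the largest outgoing label is even at each of its states. By consistency, the parity condition holds.

**Part (b).** Let $h\in\{d,d+1\}$ be even. For $i\in\{1,2\}$ and $j\ge c(v)$, put

$$\varphi^i_v(j)=\begin{cases}\max\{j-1,c(v)\}&\text{if Player }i\text{ likes }j,\\ j+1&\text{otherwise.}\end{cases}$$

*Step 1: a combinatorial observation.* Let $E$ be strongly connected, with edge labels $\ell_v(w)\ge c(v)$ and largest label $L$. Suppose Player $i$ likes the largest outgoing label at every state of $E$, but dislikes the largest priority in $E$. We claim:

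$(*)$ $E$ has a cycle that contains no label $L-1$ and whose largest $\varphi^i$-value is $L-1$.

Player $i$ likes $L$, so $L$ exceeds all priorities in $E$. Let $S$ be the set of states with an outgoing edge labeled $L$. At each state of $S$ choose such an edge; its $\varphi^i$-value is $L-1$. At every other state choose the first edge of a shortest path to $S$; its label and its $\varphi^i$-value are at most $L-2$. The chosen edges contain a cycle, and this cycle meets $S$. This proves $(*)$.

*Step 2: an auxiliary parity game.* Let $W=W^{\lim}$. Call $\ell$ *admissible* at $v\in W$ if it maps $W$ into $\{c(v),\dots,h\}$ and all other states to $h+1$.

The auxiliary game is played on $W$. At $v$, Player 1 picks an admissible $\ell$ such that she controls $(R_v,\ell)$. Player 2 then picks the next position $w\in W$, subject to $\ell(w)\ne h-1$. This move has priority $\varphi^1_v(\ell(w))$.

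Suppose Player 1 wins everywhere, with memoryless choices $\ell_v$. If these were inconsistent, $(*)$ would give a cycle with odd largest priority. This cycle has no label $h-1$, because $L\le h$ is even. Player 2 could follow it forever, a contradiction. So the $\ell_v$ form a limit certificate with labels at most $h+1\le d+2$.

It remains to rule out that Player 2 has a nonempty winning region $U\subseteq W$.

*Step 3: labelings for Player 2.* Fix his memoryless winning strategy. For $v\in U$, order $\{c(v),\dots,h\}$ by listing the odd numbers downwards and then the even numbers upwards. The first element is $h-1$ and the last is $h$. If $j^+$ denotes the successor of $j\neq h$ in this order, then

$$\varphi^2_v(j)=\varphi^1_v(j^+).\tag{3}$$

Indeed, both sides equal $j+1$ for even $j$, equal $j-1$ for odd $j>c(v)$, and equal $j$ for odd $j=c(v)$.

For $w\in W$, consider the labelings at $v$ that Player 2 answers with $w$. If there are none, put $\ell'_v(w)=h$. Otherwise take the first label, in the above order, that one of them gives to $w$. It is not $h-1$, and we let $\ell'_v(w)$ be its predecessor. Outside $W$ put $\ell'_v=h+1$.

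The labeling $\ell'_v$ is admissible. If Player 1 could pick it, Player 2's answer $w$ would contradict the definition of $\ell'_v(w)$. So by Lemma 1, Player 2 controls $(R_v,\ell'_v)$. We record two further properties.

- Every $w\in W\setminus U$ has $\ell'_v(w)=h$, because his strategy stays in $U$.
- Let $E\subseteq U\times U$ be strongly connected, with an odd largest outgoing $\ell'$-label at every state. Then the largest priority in $E$ is odd.

For the second property, note that $E$ has no label $h$. By (3), each edge $(v,w)$ of $E$ is a possible move against his strategy, with priority $\varphi^2_v(\ell'_v(w))$. If the property failed, $(*)$ would give Player 1 a cycle with even largest priority against that strategy.

*Step 4: a contradiction with value 1.* Fix $v_0\in U$. Choose $\beta\in(0,\frac12]$ such that all states outside $W$ have value at most $1-2\beta$. Choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j<\beta$.

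Play in the arena from $v_0$, and put the play back to $v_0$ whenever it leaves $U$. This divides the play into segments. Player 2 follows his rules for the $\ell'_v$ throughout. In segment $j$, Player 1 uses a fresh strategy that guarantees probability $1-\varepsilon_j$ from $v_0$.

Say that a segment *fails* if it ends outside $W$, or if it is infinite and violates the parity condition. Given the past, segment $j$ fails with probability at most $\varepsilon_j/\beta$. This is because Player 2 could behave in the same way in the original game and, once $W$ is left, make her lose with probability at least $\beta$. So with positive probability no segment fails.

On the other hand, suppose no segment ends outside $W$. Then label $h+1$ never occurs. Almost surely, the largest recurring label is odd at each recurring state, so $h$ occurs only finitely often. Hence there is a last, infinite segment. By Step 3 it violates the parity condition. So almost surely some segment fails, a contradiction.

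*Step 5: almost-sure winning.* Now let $W=W^{\rm as}$. An almost-surely winning strategy never uses a row or node deleted in $R_v|W$. Otherwise Player 2, playing uniformly at random, would leave $W$ with positive probability and could then spoil her continuation.

So the rounds $R_v|W$ form an arena on $W$ in which every state has value 1. Steps 2–4 give a limit certificate on this whole arena. Extended by label 0 outside $W$, it is an almost-sure certificate on $W$ in the original arena. ∎

### A.3 Proof of Lemma 3

Call an entry *safe* if its support lies in $Z$, and a row safe if all its entries are. Call a leaf *good* if its support lies in $Z\cup\{\top\}$ and its level is even, and *bad* otherwise. Thus $\langle x,\top\rangle$ is good iff $x$ is safe. The leaf $\langle x,y\rangle$ is good iff $x$ and $y$ are safe and $\max\{p(x),p(y)\}$ is even.

By Lemma 1(a), Player 1 controls the restricted protocol iff she can force a good leaf in $P_k(R)$. For $P^\circ_k(R)$ take $Z=V$. The leaves involving $\top$ are then never needed below, so the same proof applies.

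**Part (a).** Suppose Player 1 does not control $(R|Z,\ell)$. Then Player 2 has a memoryless strategy $g$ that wins the reply game on the safe rows from some column. This includes the case without safe rows, where Player 1 is stuck. He starts the protocol at that column and plays as follows.

- If Player 1 picks an unsafe row or a reply of odd level, he ends at a bad leaf.
- Otherwise he switches according to $g$.
- In each used register he keeps, as objection, a reply of least level among those made since the mark was set.
- When she advances with $p(x_0)<p(y^*)$, he ends at $\langle x_0,y^*\rangle$. This leaf is bad because $p(y^*)$ is odd.

As long as the protocol runs, the replies and switches form a play of the reply game consistent with $g$.

Suppose a count reaches $m^2$. That register has then held $m^2+1$ successive marks joined by advances. Each reply between two successive marks has a larger level than one of these two marks. Two of the $m^2+1$ marks are the same entry, and the part of the play between them is a closed walk. Every reply on it has a larger level than some switch on it, so its least level is odd. Player 1 could repeat this walk forever and beat $g$, which is impossible.

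So Player 2 either ends at a bad leaf or gets to choose the final leaf. Some entry $x$ is unsafe or has odd level, since otherwise Player 1 would win the reply game from every column. He chooses the bad leaf $\langle x,x\rangle$.

**Part (b).** Let $f$ be a memoryless strategy that wins the reply game on the safe rows from every column, and put $e(b)=p(f(b),b)$. Consider the complete directed graph on the columns, with loops. Give the arc $(b,b')$ the *weight* $p(f(b),b')$ if this number is odd, and the weight $-1$ otherwise. Then:

$(**)$ In a strongly connected set $K$ of arcs, the least weight is smaller than $e(b)$ for every vertex $b$ of $K$.

This is clear if the weight $-1$ occurs. Otherwise a closed walk through all arcs of $K$ is a closed walk of the reply game consistent with $f$, so its least level is odd.

*Blocks.* We define a tree of strongly connected arc sets, called blocks. The root contains all arcs. The *key arcs* of a block are its arcs of least weight. Its children are the strongly connected components, with at least one arc, that remain after the key arcs are deleted. Each arc is a key arc of at most one block.

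A block without children has *rank* 1. Otherwise let $r$ be the largest rank of a child. The block has rank $r+1$ if at least two children have rank $r$, and rank $r$ otherwise.

Children are vertex-disjoint, so a block of rank $r$ has at least $2^{r-1}$ vertices. Key weights strictly increase down the tree, so ranks are also at most the number of distinct weights. Under either hypothesis of (b), all ranks are therefore at most $k$.

*The strategy.* Ignore the lap limit for the moment. Player 1 replies according to $f$. When a lap traverses a key arc of a block of rank $j$, she uses register $j$. She advances it if she can do so without offering a bad leaf, and restarts it otherwise. In all other laps she passes. Every leaf that she offers is good.

Suppose the play is infinite, and let $I$ be the set of arcs used infinitely often. Let $K_0$ be the smallest block containing $I$, and let $j$ be its rank. Then $I$ contains a key arc of $K_0$, since otherwise it would lie in a child.

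A block has at most one child of its own rank. So the blocks of rank $j$ within $K_0$ form a chain $K_0\supset K_1\supset\cdots$. From some time on only arcs of $I$ are used. From then on, register $j$ is used exactly at the key arcs of the $K_i$, and this happens infinitely often.

Consider two successive such uses, at key arcs of $K_{i_1}$ and $K_{i_2}$. Put $r=\min\{i_1,i_2\}$. The walk strictly between these two arcs lies in $K_0$, avoids the key arcs of all $K_i$, and starts and ends at vertices of $K_r$. If it lies in $K_i$ for some $i<r$, then it lies in $K_{i+1}$, because $K_{i+1}$ is a strongly connected component of $K_i$ without its key arcs. By induction it lies in $K_r$.

Let $y^*$ be the one of the two switches that comes from a key arc of $K_r$. By $(**)$, either $p(y^*)$ is even or it is smaller than the level of every reply in between. So $\langle x_0,y^*\rangle$ is good for every possible objection $x_0$. Hence she eventually always advances register $j$, and its count reaches $m^2$. This contradicts the assumption that the play is infinite.

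Thus she can force either a good leaf or the count $m^2$. This is a reachability game on $H$ configurations, so she can do so within $H$ laps. On reaching the count, she picks the good leaf $\langle x,x\rangle$ with $x=(f(b),b)$ for any $b$. ∎

### A.4 Proof of Theorem 1

The size bound and acyclicity were shown in Section 4.3. Acyclicity implies that $T$ and $T^\circ$ are stopping.

Let $\Phi$ be accepted by a deterministic parity automaton, and take products with it. The automaton reads only $V$-states, so in the product the round at $(v,q)$ is the round at $v$ with its outcomes renamed. Taking the product therefore commutes with replacing matrices by protocols. We may thus assume that $\Phi$ is given by priorities on $V$. We treat $\top$ as an absorbing state of priority 0.

*From $T$ to $G$, for any index.* By Lemma 2(b), $T$ has an almost-sure certificate on its winning region $Z\cup\{\top\}$. Raising each $\ell_v(\top)$ to a large even number keeps good leaves good. By Lemma 3(a), Player 1 controls $(R_v|Z,\ell_v)$ for all $v\in Z$. The family remains consistent on $Z$. By Lemma 2(a), she wins almost surely from $Z$ in $G$.

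*From $G$ to $T$, for index $d$.* Take an almost-sure certificate on $Z=W^{\rm as}(G)$ from Lemma 2(b). For finite $d$, its labels take at most $d+1$ odd values. So for every $d$, our choice of $k$ satisfies one of the hypotheses of Lemma 3(b).

For $v\in Z$, give $\top$ a large even label in $\ell_v$. Let $\ell_\top$ be 0 on $\top$ and 1 elsewhere. This family is consistent on $Z\cup\{\top\}$, because a strongly connected set through $\top$ whose largest label at $\top$ is even consists only of the loop at $\top$. By Lemma 3(b) it is an almost-sure certificate in $T$, and Lemma 2(a) applies.

*The limit version.* By Lemma 3, limit certificates pass from $T^\circ$ to $G$ for any index. For index $d$, the one given by Lemma 2(b) passes from $G$ to $T^\circ$. In $T^\circ$, a limit certificate on $W$ is also an almost-sure certificate, because a leaf of even level has its support in $W$. By Lemma 2,

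$$W^{\lim}(G)\subseteq W^{\rm as}(T^\circ)\subseteq W^{\lim}(T^\circ)\subseteq W^{\lim}(G),$$

where only the first inclusion uses the index. ∎

### A.5 Proof of Lemma 4

For a labeling $\ell$ with values below $d$, let $\Phi_\ell$ consist of the words $s\,x_1\,s\,x_2\cdots$ in which the $x_t$ are entries and the largest recurring label is even. This objective has index $d$. By Lemma 1, Player 1 wins it almost surely from $s$ in $G_m$ if she controls the matrix, and otherwise its value is 0. So she controls the matrix iff she wins $\Phi_\ell$ almost surely from $s$ in $T$.

*Step 1: one pass through $T$.* Build a graph $T'$ from one copy of $T$ started at $s$ and, for each entry $x$, one copy started at $x$. Reaching $x$ in the first copy leads to the start of the copy for $x$. Reaching $s$ in the copy for $x$ leads to an *exit* named $x$. Every other arrival in $V$ leads to the exit $\bot$, and the two sinks become the exits $\top$ and $\bot$.

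The graph $T'$ does not depend on $\ell$ and has $O(|T|^2)$ nodes. Under all strategies it almost surely reaches an exit. Playing for $\Phi_\ell$ in $T$ amounts to running $T'$ repeatedly, stopping if $\top$ or $\bot$ occurs. Give $\top$ an even label above all labels of entries, and put $\ell(\bot)=\ell(\top)+1$.

*Step 2: heights.* We remove the nodes of $T'$ one at a time, in stages $j=\ell(\bot),\dots,0$. Stage $j$ first removes the exits labeled $j$. It then removes, as long as possible, any non-exit node of the following kinds:

- a node that is random or owned by the player who likes $j$, and has a successor removed in this stage;
- a node of the other player that has no remaining successor.

The *height* of a node is the stage that removes it. After each stage, every remaining random node keeps all its successors and every remaining player node keeps at least one. As $T'$ almost surely exits, no node remains at the end. The construction gives three facts.

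- Each non-exit node has a successor of the same height that was removed before it. Fix one, and call moving there *descending*.
- If a successor has a larger height, then the node is owned by a player who dislikes that larger height.
- If the owner of a node dislikes its height, then all its successors were removed before it.

These imply the following for each player $i$.

(P) If Player $i$ descends at all her nodes, then the height can rise only to a number that she likes.

(Q) Suppose she likes the current height, and the play descends at her nodes and at random nodes. Then each step leads to a node removed earlier, and she likes all heights visited. So the play reaches an exit whose label she likes and which is at least the initial height.

*Step 3: Player 1 wins almost surely iff the height of $s$ is even.* Let Player $i$ be the player who likes the height of $s$, and let that player always descend. By (P), Player $i$ likes the largest height seen so far in each run of $T'$.

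Suppose there are infinitely many runs. Among the nodes visited infinitely often, take the one removed first. Its height is the largest recurring height, so Player $i$ likes it. Almost surely it is an exit, because otherwise a successor removed earlier would also recur. So Player $i$ almost surely likes the largest recurring label.

If $i=1$, then $\bot$ is never reached, and Player 1 wins almost surely.

If $i=2$, fix any strategy of Player 1. If height $\ell(\bot)$ is seen with positive probability, then by (Q) $\bot$ is reached with positive probability. Otherwise, by (P), almost surely neither sink is reached, and she loses almost surely. In both cases she does not win almost surely.

*Step 4: an audit game.* We now determine the parity of the height of $s$ by a game that reads only comparison bits. It proceeds in phases. Each phase has an *active* player, a start node and, except for the first phase, a *standing exit* $y$. In the first phase Player 1 is active and the start node is $s$.

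In a phase, a token moves through $T'$ from the start node. Owners move at their nodes, and the active player moves at random nodes. The other player holds a bookmark, initially on the start node, and may move it to the token before any step. If the token never reaches an exit, the active player loses.

When the token reaches an exit $x$, the active player is tested. Player 1 passes iff $\mathrm{cmp}_{x,y}=1$, and Player 2 passes iff $\mathrm{cmp}_{x,y}=0$. In the first phase we use $y=x$. A player who fails loses. Otherwise the roles are exchanged, and the next phase starts at the bookmark with standing exit $x$.

On the comparison bits of $\ell$, the active player passes exactly when that player likes $\ell(x)$ and $\ell(x)$ exceeds the label of the standing exit, if there is one. There are $m^2+2$ exits, so there are at most $m^2+3$ phases. We cut the game off there, with an arbitrary winner.

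We claim that Player $i$ wins the audit game. The invariant is that Player $i$ likes the height of the start node and that, when Player $i$ is active, this height exceeds the label of the standing exit.

- When active, Player $i$ descends and passes the test by (Q). All visited nodes, including the bookmark, have heights that Player $i$ likes.
- When not active, Player $i$ descends and keeps the bookmark on a node of the largest height seen. By (P), Player $i$ likes this height. If the opponent passes with exit $x$, then Player $i$ dislikes $\ell(x)$, so by (P) the height of the bookmark exceeds $\ell(x)$.

The invariant is preserved and Player $i$ never loses, which proves the claim.

*Step 5: the circuit.* The audit game has $|T|^{O(1)}$ positions. Its comparisons involving $\top$ or $\bot$ are constants. Within a phase, the statements "Player 1 wins from this position" are the least solution of a system of AND/OR equations if she is active, and the greatest solution otherwise.

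At an exit the equation is $\mathrm{cmp}_{x,y}\wedge\mathit{next}$ if she is active, and $\mathrm{cmp}_{x,y}\vee\mathit{next}$ otherwise. Here $\mathit{next}$ says that she wins from the start of the next phase. Fixed-point iteration stabilizes within as many steps as there are positions. Unrolling it for each phase gives a monotone circuit of size $|T|^{O(1)}$. By Steps 3 and 4, this circuit decides control below $d$. ∎

### A.6 Proof of Lemma 5

For $z\in\{0,1\}^n$, fix a clause $C(z)$ that $z$ falsifies, and let $I(z)$ be its set of variables. Write $z^t$ for $z$ with bit $t$ flipped.

**The matrix.** The rows are the pairs $(z,\alpha)$ with $\alpha:I(z)\to[M]$. The columns are the triples $(z,t,\mu)$ with $t\in I(z)$ and $\mu\in[M]$. There are at most $M^4\le m$ of each. We repeat rows and columns to obtain an $m\times m$ matrix, which does not change who controls it.

A table $Y$ defines a labeling $\lambda_Y$ as follows.

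| Entry in column $(z,t,\mu)$ | Label if $z_t=0$ | Label if $z_t=1$ |
|---|---|---|
| *query*: row $(z,\alpha)$ with $\alpha(t)=\mu$ | $4t+1+2Y(t,\mu)$ | $4n+5$ |
| *answer*: any row $(z^t,\alpha')$ | $4n+6$ | $4t+2+2Y(t,\mu)$ |
| any other row | $0$ | $0$ |

Exactly the queries have odd labels. Let $\lambda_0$ be the labeling for the all-zero table.

Given an input $X$, call the row $(z,\alpha)$ *live* if $X_{C(z),\alpha}=1$. We define a labeling for each of the two kinds of input. In both, every entry of a row that is not live gets the label $4n+7$.

- For a pointer vector $\pi$, the labeling $\ell_\pi$ agrees with $\lambda_0$ on live rows, except that their entries in columns $(z,t,\mu)$ with $\mu\ne\pi(t)$ get the label 0. None of these exceptions is a query.
- For a table $Y$, the labeling $\ell_Y$ agrees with $\lambda_Y$ on live rows.

All labels are below $d$.

**Player 1 controls $\ell_\pi$.** From the column $(z,t,\mu)$ she takes the answer leading to the live row $(z^t,\pi|_{I(z^t)})$. From a live row, Player 2 can only take a query, which leads to a column with $\mu=\pi(t)$. So no closed walk contains the label 0.

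On a closed walk, let $t$ be the least variable that is flipped. It is flipped in both directions, so the label $4t+1$ occurs, and it is the least label. Hence she wins the reply game from every column.

**Player 2 controls $\ell_Y$.** Player 1 can move only to live rows. In a live row $(z,\alpha)$, the bits $Y(t,\alpha(t))$ satisfy $C(z)$, whereas $z$ does not. So Player 2 can take a query for some $t\in I(z)$ with $Y(t,\alpha(t))\ne z_t$.

If a closed walk consistent with this strategy contains the label 0, its least label is even. Otherwise all of Player 1's moves on it are answers. Let $t$ be the least flipped variable. A flip of $t$ from 0 to 1 contributes the labels $4t+3$ and $4n+6$. A flip from 1 to 0 contributes $4n+5$ and $4t+2$. Both kinds occur, so the least label is $4t+2$. Hence he wins the reply game from every column.

**The substitution.** Call a pair of entries $x,y$ *robust* if $\max\{\lambda_Y(x),\lambda_Y(y)\}$ is even for every table $Y$. In the given circuit, replace $\mathrm{cmp}_{x,y}$ by 0 if the pair is not robust. Otherwise replace it by the conjunction of the two input bits saying that the rows of $x$ and $y$ are live. This adds at most $m^4$ gates.

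On the input of a table $Y$, each substituted bit is at most $\mathrm{cmp}_{x,y}(\ell_Y)$. The given circuit rejects the comparison bits of $\ell_Y$. By monotonicity, the new circuit rejects.

On the input of a pointer vector $\pi$, we claim that each substituted bit is at least $\mathrm{cmp}_{x,y}(\ell_\pi)$. Suppose the latter is 1. Then both rows are live, because $4n+7$ is the largest label and is odd. If neither entry is a query, the pair is robust.

Otherwise we may assume that $y$ is a query and $x$ is an answer with $\ell_\pi(x)>\ell_\pi(y)$. Both lie in columns that agree with $\pi$, say for the variables $t$ (for $x$) and $t'$ (for $y$). If $\ell_\pi(x)=4n+6$, the pair is robust. If not, then $\ell_\pi(x)=4t+2$ and $\ell_\pi(y)=4t'+1$ with $t'\le t$. For every table $Y$ we then have

$$\lambda_Y(y)=4t'+1+2Y(t',\pi(t'))<4t+2+2Y(t,\pi(t))=\lambda_Y(x).$$

So the pair is robust, which proves the claim. By monotonicity, the new circuit accepts. ∎

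### A.7 Proof of Lemma 6

For all large $n$ there are unsatisfiable 3-CNFs with $n$ variables whose resolution refutations need width $\Omega(n)$ [5]. By the characterization of width in [4], such a formula $F$ has the following property for some $w=\Omega(n)$ with $3\le w\le n$. There is a nonempty family $\mathcal H$ of partial assignments, each on at most $w$ variables, such that:

- no member falsifies a clause;
- restrictions of members are members;
- every member on fewer than $w$ variables extends within $\mathcal H$ to any further variable.

Put $u=\lceil2^w(w+1)\ln(2M)\rceil$ and $Q=(wu)^w$. A *sunflower* is a family of sets whose pairwise intersections all equal one *core*. By [14], any family of more than $Q$ sets of size at most $w$ contains a sunflower with $u$ members.

**Approximators.** A *term* is a partial map $\alpha$ from $[n]$ to $[M]$ on at most $w$ variables, viewed as a set of pairs. A pointer vector $\pi$ satisfies $\alpha$ if $\alpha\subseteq\pi$. A table $Y$ satisfies $\alpha$ if $t\mapsto Y(t,\alpha(t))$ belongs to $\mathcal H$. A family of terms is satisfied if one of its terms is.

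Let a monotone circuit of size $S$ separate $(F,M)$. We assign to each gate a family of at most $Q$ terms. The input $X_{C,\alpha}$ gets $\{\alpha\}$, and the constants 0 and 1 get $\emptyset$ and $\{\emptyset\}$. An OR gate takes the union of its two families. An AND gate takes all pairwise unions that are again terms.

Then, while the family contains a sunflower with $u$ members, we replace that sunflower by its core. This happens at most $Q^2$ times per gate.

**Errors.** Let $\pi$ and $Y$ be uniformly random. We track two implications at each gate: if the gate is true on $\pi$, then $\pi$ satisfies its family; and if $Y$ satisfies its family, then the gate is true on $Y$. Both hold at inputs and constants.

The first implication can newly fail only at an AND gate, when $\pi$ contains a discarded union on more than $w$ variables. This has probability at most $Q^2M^{-w-1}$ per gate.

Since $\mathcal H$ is closed under restriction, the second can newly fail only when $Y$ satisfies the core of a replaced sunflower but none of its members. Fix the bits of $Y$ on the core, and suppose they form a member of $\mathcal H$. By the extension property, each member of the sunflower is then satisfied with probability at least $2^{-w}$. These events depend on disjoint sets of bits. So each replacement causes a failure with probability at most $(1-2^{-w})^u\le(2M)^{-w-1}$.

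**Conclusion.** If the output family is empty, the first implication fails for every $\pi$, so $SQ^2M^{-w-1}\ge1$. Otherwise $Y$ satisfies the output family with probability at least $2^{-w}$, so $SQ^2(2M)^{-w-1}\ge2^{-w}$. In both cases $S\ge M^{w+1}/Q^2$.

Since $w\le n\le(\log M)/8$, we have $wu\le M^{1/8}\cdot O(\log^3M)\le M^{1/4}$ once $n_0$ is large. Hence $Q^2\le M^{w/2}$ and $S\ge M^{w/2}$. ∎

### A.8 Proof of Theorem 2

Let $T$ be a $d$-sequentialization or a limit $d$-sequentialization of $G_m$. It contains the states of $G_m$, so $|T|\ge m^2$. Put

$$M=\lfloor m^{1/4}\rfloor,\qquad n=\min\Big\{\Big\lfloor\frac{d-8}4\Big\rfloor,\ \Big\lfloor\frac{\log M}8\Big\rfloor\Big\}.$$

If $n<n_0$, then $\min\{d,\log m\}$ is bounded by an absolute constant, and $|T|\ge m^2$ suffices.

Otherwise $n=\Theta(\min\{d,\log m\})$. Let $F$ be the formula from Lemma 6. Lemmas 4 and 5 give a monotone circuit of size $|T|^{O(1)}$ that separates $(F,M)$. By Lemma 6, $|T|^{O(1)}\ge M^{\gamma_0n}$. Hence $|T|\ge m^{\Omega(\min\{d,\log m\})}$. ∎
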